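# Optimal Disagreement in Resilient Dynamic Average Consensus with Trusted Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how closely agents can agree with one another while tracking a time-varying average under Byzantine attack. We consider deterministic synchronous algorithms, with unrestricted message size, on a fixed undirected graph. The trusted agents form a connected dominating set of diameter $D$, and any number of the others may be Byzantine. The increments of the reference signals differ by at most $\theta$ but are otherwise unbounded. We determine exactly the smallest ultimate disagreement that can be guaranteed among all good agents on the worst such network. It equals $\theta D\ln 2+O(\theta)$. Between neighbouring good agents the optimum is $\frac{\theta}{2}\ln D+O(\theta)$ on every such network, and our upper and lower bounds differ by $2\theta$. The algorithms average suitably chosen max–min floods. Nonlinearity is needed, since on a trusted hypercube every linear tracking law has neighbour disagreement at least $\theta D/4$.

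## I. INTRODUCTION

*Dynamic average consensus* (DAC), introduced in [1] and surveyed in [2], requires networked agents to follow the average of their time-varying reference signals. Resilient tracking has been studied under false data injection [3], and under Byzantine attack for a leader of bounded speed [4].

Bhattacharyya and Kalaimani [5] brought *trusted agents* [6] to DAC. Their ResDAC algorithm tolerates any number of Byzantine agents under two conditions. The trusted agents form a connected dominating set and, as in [7], the signal increments are bounded *relative to one another*. Their analysis first bounds the spread of the estimates, by a quantity exponential in the square of the number of good agents, and then deduces tracking.

We ask how small this spread can be. If the increments were bounded in absolute value, the answer would be zero, because all agents could output the same delayed average. In [5], however, the signals may jump together by any amount. Each agent must therefore act on recent data that other agents have not yet seen, and some disagreement is unavoidable.

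The closest earlier results concern clock synchronization. There the global skew is linear in the diameter [8] and the skew between neighbours is logarithmic [9], [10]. A version of the lower bound follows from drift alone [11]. Byzantine faults can be tolerated by replacing nodes with clusters [12], and [13] is a recent refinement. These results rely on uncertain delays or on rate constraints for the output clocks, and neither is present here. For one-shot approximate agreement, [14] bounds the precision attainable before any input reaches every agent, in terms of the number of agents. The midpoint rule of [15] halves the spread when every two agents see a common input, and our averaging rule extends that idea.

To our knowledge, the optimal disagreement in DAC under relative bounds has not been determined, even without adversaries. Under the two conditions of [5], our contributions are as follows.

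- For every distance $d$ and trusted diameter $D$, we find the exact optimal disagreement at distance $d$ on the worst network (Theorems 1 and 2). For $d=D$ it is $\theta D\ln2+O(\theta)$.
- On every network, we determine the optimal ultimate disagreement between neighbouring good agents within an interval of length $2\theta$ (Theorems 2 and 3). It is $\frac\theta2\ln D+O(\theta)$, even when neighbours are far apart in the trusted subgraph.
- We show by examples that the neighbour bound cannot in general hold in every round, and cannot in general be attained by linear laws (Propositions 1 and 2).

Our algorithms use more memory and longer messages than ResDAC. The lower bounds allow unlimited amounts of both.

*Notations.* In a given graph, $\operatorname{dist}$ is the hop distance and $B(i,k)=\{v:\operatorname{dist}(i,v)\le k\}$. For a vector $u$, $\operatorname{osc}u=\max u-\min u$. For a signal $r$, $\Delta r(t)=r(t)-r(t-1)$.

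## II. PROBLEM FORMULATION

### A. System Model

The agents are the vertices of a finite undirected graph $\Gamma=(\mathcal V,\mathcal E)$. The trusted set $\mathcal V_T$ is known. The adversarial set $\mathcal V_A\subseteq\mathcal V\setminus\mathcal V_T$ is fixed, arbitrary and unknown. Agents outside $\mathcal V_A$ are *good*.

**Assumption 1.** The subgraph $\Gamma_T$ induced by $\mathcal V_T$ is connected, and every other agent has a trusted neighbour.

We call $\Gamma_T$ the *backbone* and denote its diameter by $D\ge1$. Each agent $i$ has an *anchor* $p(i)$. This is $i$ itself if $i$ is trusted, and a fixed trusted neighbour otherwise.

In round $t=0,1,\dots$, a good agent $i$

- measures $r_i(t)\in\mathbb R$;
- receives the messages sent in round $t-1$ by its neighbours, knowing who sent each;
- outputs $x_i(t)$ and sends new messages.

Our $x_i(t)$ corresponds to $x_i(t+1)$ in [5]. Algorithms are deterministic, and may depend on $\Gamma$, $\mathcal V_T$, the round number and the constant $\theta$ below. Adversarial agents are Byzantine: they may send anything, or nothing, on each link.

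**Assumption 2.** There is $\theta>0$ such that $|\Delta r_i(t)-\Delta r_j(t)|\le\theta$ for all good $i,j$ and all $t\ge1$.

An *execution* is specified by $\mathcal V_A$, the adversarial messages, and signals satisfying Assumption 2.

### B. Tracking and Disagreement

Let $r_T(t)$ be the vector of trusted signals and $\bar r(t)$ its average.

**Definition 1.** An algorithm is *tracking* if $\limsup_{t\to\infty}|x_i(t)-\bar r(t)|<\infty$ for every good $i$ in every execution.

**Definition 2.** For an integer $1\le d\le D$, the *disagreement at distance $d$* of an algorithm is
$$\delta_d=\sup_{\text{executions}}\ \limsup_{t\to\infty}\ \max_{i,j}|x_i(t)-x_j(t)|,$$
where $i,j$ range over good agents whose anchors are within distance $d$ in $\Gamma_T$. The *neighbour disagreement* $\delta_{\mathcal E}$ is defined in the same way, with $i,j$ ranging over good agents adjacent in $\Gamma$.

Thus $\delta_D$ is the ultimate spread of all good agents. We seek tracking algorithms that minimize these quantities.

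## III. RESULTS

### A. Algorithms

Fix $1\le d\le D$. Define integers
$$w_0=0,\qquad w_{a+1}=\min\{w_a+d,\ D+\lceil w_a/2\rceil\}.\tag{1}$$
The increments $w_{a+1}-w_a=\min\{d,\,D-\lfloor w_a/2\rfloor\}$ are nonincreasing. They are positive until the sequence reaches $2D$, where it stays. For $0\le k<D$ put
$$\ell_k=|\{a\ge0:w_a\le2k\}|,\qquad \Lambda(d,D)=\sum_{k=0}^{D-1}\frac1{\ell_k}.\tag{2}$$
Since the positive increments lie between $1$ and $d$,
$$\lfloor 2k/d\rfloor+1\le\ell_k\le2k+1.\tag{3}$$

For a vector $u$ on the vertices of a graph, define the *max–min flood*
$$P_i(\sigma,\rho;u)=\max_{c\in B(i,\rho)}\ \min_{v\in B(c,\sigma)}u_v .$$
It is computed by $\sigma$ rounds of taking minima over closed neighbourhoods, followed by $\rho$ rounds of taking maxima. Agent $i$ estimates an increment that is $k$ rounds old by
$$\Phi_k(i;u)=\frac1{\ell_k}\sum_{a=0}^{\ell_k-1}P_i\big(k-\lceil w_a/2\rceil,\ \lfloor w_a/2\rfloor;\ u\big).\tag{4}$$
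This value depends only on $u$ restricted to $B(i,k)$, and lies in $[\min u,\max u]$.

**Algorithm 1** (parameter $d$).

1. The trusted agents flood their measurements through $\Gamma_T$. Each of them knows $\bar r(t-D)$ in round $t\ge D$.
2. For each $s\ge1$ and $\sigma+\rho<D$, trusted agent $i$ computes $P_i(\sigma,\rho;\Delta r_T(s))$ on $\Gamma_T$ in round $s+\sigma+\rho$.
3. In round $t\ge D$, it sends its neighbours
$$y_i(t)=\bar r(t-D)+\sum_{k=0}^{D-1}\Phi_k\big(i;\Delta r_T(t-k)\big).$$
4. Every good agent outputs $x_i(t)=y_{p(i)}(t-1)+\Delta r_i(t)$ for $t>D$, and $r_i(t)$ earlier.

A trusted agent broadcasts $|\mathcal V_T|+O(D^2)$ values per round, and no untrusted message is read.

Two neighbours in $\Gamma$ may have distant anchors. To keep them close, our second algorithm also uses untrusted links and audits them through the backbone. Discarding a link whose ends contradict each other is the dispute control idea of [16].

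**Algorithm 2.** Use $d=1$ in (4), and let $L=2D+3$. For $s\ge1$ and $v\in\mathcal V$, put $u^s_v=\Delta r_{p(v)}(s)$. Let $\Gamma^s$ be $\Gamma$ without the edges disputed for indices $s'\le s-L$.

1. *Relay.* By round $s+1$, agent $v$ has $u_v^s$ from its anchor. In that round it starts sending this value down a breadth-first tree of its ball of radius $D-1$ in $\Gamma^s$, chosen by a fixed rule. An agent at depth $k$ obtains its *copy* in round $s+1+k$ and forwards it. Missing or malformed copies are read as $0$.
2. *Report.* Trusted measurements are also flooded through $\Gamma_T$ and passed on by the anchors, so all good agents know $r_T(s)$ and $u^s$ by round $s+D+1$. In that round, agent $i$ gives its anchor the set $R_i^s$ of roots for which its copy was wrong. The anchor reads a missing or malformed report as empty, and removes $i$ from $R_i^s$.
3. *Dispute.* Reports are flooded in the same way, so all good agents hold identical reports by round $s+L$. An edge from parent $j$ to child $i$ in the tree of $v$ is *disputed for $s$* if $v\in R_i^s\setminus R_j^s$.
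4. *Output.* For $t>D$,
$$x_i(t)=\bar r(t-D-1)+\sum_{k=0}^{D-1}\widehat\Phi_k(i;u^{t-1-k})+\Delta r_i(t).$$
Here $\widehat\Phi_k(i;u^s)$ is (4), evaluated on $\Gamma^s$ from the copies held by $i$ and clipped to $[\Delta r_i(s)-\theta,\Delta r_i(s)+\theta]$. Earlier outputs are $r_i(t)$.

Disputes affect only the graphs $\Gamma^s$. An agent always exchanges trusted measurements and reports with its anchor.

### B. Results

We begin with two lemmas. All lemmas and propositions are proved in the Appendix.

**Lemma 1.** We have $\Lambda(d,D)=\frac d2\ln\frac Dd+O(d)$, with an absolute implied constant. Moreover,
$$\tfrac12\ln D\le\Lambda(1,D)=\sum_{k=0}^{D-1}\frac1{2k+1}\le\tfrac12\ln D+1,$$
$$D\ln2\le\Lambda(D,D)=D-\sum_{l\ge1}\frac{\lfloor D/2^l\rfloor}{l(l+1)}\le D\ln2+1 .$$

**Lemma 2.** Let $u$ be a vector on a graph with $\operatorname{osc}u\le\theta$, and let $0\le k<D$. Suppose that $d=1$ or that the graph has diameter at most $D$. If $\operatorname{dist}(i,j)\le d$, then
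$$|\Phi_k(i;u)-\Phi_k(j;u)|\le\theta/\ell_k .$$

We can now state the main results.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 has tracking error at most $\theta(D+1)$ in every round $t>D$. In each such round, good agents whose anchors are within distance $d$ in $\Gamma_T$ satisfy
$$|x_i(t)-x_j(t)|\le\theta\,(1+\Lambda(d,D)).$$

**Theorem 2.** Let $1\le d\le D$, and let the signals range over all those satisfying Assumption 2.

(a) On every network satisfying Assumption 1 with backbone diameter $D$, every tracking algorithm has
$$\delta_d\ge\theta(\Lambda(d,D)-d),\qquad \delta_{\mathcal E}\ge\theta(\Lambda(1,D)-1),\qquad \delta_D\ge\theta\lceil D/2\rceil .$$

(b) On some such network, every tracking algorithm has $\delta_d\ge\theta(1+\Lambda(d,D))$, even over executions without adversaries.

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 2 has tracking error at most $\theta(2D+1)$ in every round $t>D$. Let $e_A$ be the number of edges with an adversarial endpoint. In all but at most $(3D+2)e_A$ of these rounds, all adjacent good agents satisfy
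$$|x_i(t)-x_j(t)|\le\theta\,(1+\Lambda(1,D)).$$

**Remark 1.** By Theorems 1 and 2(b), $\theta(1+\Lambda(d,D))$ is the exact optimum of $\delta_d$ on the worst network. By Theorems 2(a) and 3, the optimum of $\delta_{\mathcal E}$ lies within $\theta$ of $\theta\Lambda(1,D)$ on every network. Once $D$ is given, the rest of the topology changes it by at most $2\theta$.

**Remark 2.** The single choice $d=1$ is nearly optimal at all distances at once. Apply Lemma 2 along a backbone path of length $m\le D$, and use $\Phi_k\in[\min u,\max u]$. Algorithm 1 then gives
$$\delta_m\le\theta+\theta\sum_{k<D}\min\Big\{1,\frac m{2k+1}\Big\}.$$
By (6) in the Appendix and Lemma 1, this is within $O(\theta m)$ of the bound in Theorem 2(a).

The next two results explain the exceptional rounds and the nonlinearity.

**Proposition 1.** Let the backbone be a path $v_0,\dots,v_D$, and add two untrusted agents, each adjacent to exactly $v_0$ and $v_D$. Fix $t\ge\lceil D/2\rceil$. Consider executions with zero initial signals and at most one adversary. If an algorithm's tracking error in round $t$ is bounded over these executions, then the supremum over them of the disagreement between adjacent good agents in round $t$ is at least $\theta D/4$.

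**Proposition 2.** Let the backbone be the hypercube $\{0,1\}^D$. Consider a tracking algorithm whose trusted outputs, when all untrusted agents are silent, are affine functions of the signals, with possibly time-varying coefficients. Then $\delta_1,\delta_{\mathcal E}\ge\theta D/4$.

The proof of Theorem 2 needs two further lemmas. In both, fix a tracking algorithm and a possibly empty set $\mathcal V_A$ of agents that never send anything. Fix also a set $\mathcal P$ of pairs of good agents. Suppose that the limit superior of the disagreement over $\mathcal P$ is at most $\delta<\infty$ in every such execution. A *history* is a finite initial segment of signals satisfying Assumption 2.

**Lemma 3.** For every $\eta>0$ there are a history and a constant $C$ with the following property. In every later round of every extension, the tracking error is at most $C$ and the disagreement over $\mathcal P$ is at most $\delta+\eta$.

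Now take balls in the subgraph induced by the good agents. Let $i_0,i_1,\dots$ be a sequence whose consecutive pairs belong to $\mathcal P$. An integer interval $[a,b]$ is a *$k$-block* if
$$\bigcap_{n=a}^{b}B(i_n,k)=\emptyset .$$
Let $b_k(n)$ be the largest number of $k$-blocks in $[0,n]$ that overlap only in endpoints. The following bound is in the spirit of the shifting arguments of [17].

**Lemma 4.** $\displaystyle\delta\ge\theta\sum_{k=0}^{D}\liminf_{n\to\infty}\frac{b_k(n)}n$.

*Proof of Theorem 1.* For $t>D$,
$$x_i(t)-\bar r(t)=\big[\Delta r_i(t)-\Delta\bar r(t)\big]+\sum_{k=0}^{D-1}\big[\Phi_k(p(i);\Delta r_T(t-1-k))-\Delta\bar r(t-1-k)\big].$$
Each bracket is a difference of two numbers within the range of the good increments of one round, so it is at most $\theta$ in absolute value. In $x_i(t)-x_j(t)$, the current increments contribute at most $\theta$. By Lemma 2 on $\Gamma_T$, the $k$-th terms contribute at most $\theta/\ell_k$. ∎

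*Proof of Theorem 2(a).* Make all untrusted agents silent adversaries. Take a shortest backbone path $v_0,\dots,v_D$ between agents at distance $D$, and put $q=\lfloor D/d\rfloor$. Let $(i_n)$ run back and forth along $v_0,v_d,\dots,v_{qd}$.

By (3), $d\ell_k>2k$. Hence any $\ell_k$ consecutive steps in one direction form a $k$-block, since the first and last balls are disjoint. Each pass has $q$ steps, so Lemma 4 gives
$$\frac{\delta_d}\theta\ge\sum_{k<D}\frac{\lfloor q/\ell_k\rfloor}{q}\ge\sum_{k<D}\Big(\frac1{\ell_k}-\frac1{q+1}\Big)\ge\Lambda(d,D)-d .$$
Here we used $\lfloor q/\ell\rfloor\ge(q+1)/\ell-1$ and $D<d(q+1)$. For $d=1$, consecutive agents are adjacent, so the same bound holds for $\delta_{\mathcal E}$. For $d=D$, the first sum counts the $k$ with $\ell_k=1$. These are the $\lceil D/2\rceil$ values with $2k<D$. ∎

*Proof of Theorem 2(b).* The trusted agents are the functions $f:\mathbb Z_{2D}\to\{0,\dots,D\}$ such that
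$$|\{n:f(n)\le k\}|\le\ell_k\qquad(0\le k<D).\tag{5}$$
Distinct functions are adjacent if they differ by at most $1$ in every coordinate.

We first bound the diameter. Suppose that $k<D$, $k_1,k_2\ge0$ and $k_1+k_2=2k-D$. Put $a=\ell_{k_1}-1$ and $b=\ell_{k_2}-1$. The increments of (1) are nonincreasing, so
$$w_{a+b}\le w_a+w_b\le2(k_1+k_2).$$
Then $w_{a+b+1}\le D+k_1+k_2=2k$, which means $\ell_{k_1}+\ell_{k_2}\le\ell_k$.

Given trusted agents $f,g$, define coordinatewise
$$f_s=\min\{f+s,\ g+D-s,\ D\},\qquad s=0,\dots,D .$$
Then $f_0=f$, $f_D=g$, and consecutive functions differ by at most $1$ in every coordinate. For $k<D$,
$$\{f_s\le k\}=\{f\le k-s\}\cup\{g\le k-D+s\}.$$
If both thresholds are nonnegative, the inequality just proved bounds the size of this union by $\ell_k$. Otherwise one set is empty and the other has at most $\ell_k$ elements. Thus every $f_s$ satisfies (5), and the diameter is at most $D$.

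Next, for $z\in\mathbb Z_{2Dd}$ put $g_z(n)=\min\{D,|z-dn|\}$, where $|\cdot|$ is the cyclic distance to $0$ modulo $2Dd$. At most $\lfloor2k/d\rfloor+1$ multiples of $d$ lie within $k$ of $z$, so $g_z$ satisfies (5) by (3). The functions $g_z$ and $g_{z+1}$ are equal or adjacent, and $g_{dn}(n)=0$. Therefore
$$\operatorname{dist}(g_{dn},g_{d(n+1)})\le d,\qquad \operatorname{dist}(f,g_{dn})\ge f(n).$$
Taking $f\equiv D$ shows that the diameter is exactly $D$.

For each $n\in\mathbb Z_{2D}$, attach an untrusted agent $o_n$ to $g_{dn}$ alone. Take $\mathcal V_A=\emptyset$ and $i_n=o_{n\bmod 2D}$. Every step is a $0$-block.

For $k<D$, any $\ell_k$ consecutive steps visit $\ell_k+1\le2D$ distinct agents $o_n$. If some agent were within $k+1$ of all of them, its anchor $f$ would be within $k$ of all the corresponding $g_{dn}$. Then $f(n)\le k$ in $\ell_k+1$ coordinates, contrary to (5). These steps therefore form a $(k+1)$-block. Lemma 4 gives $\delta_d\ge\theta(1+\sum_{k<D}1/\ell_k)$. ∎

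*Proof of Theorem 3.* Each clipped term is within $2\theta$ of the corresponding $\Delta\bar r(s)$. The decomposition used for Theorem 1 then gives the tracking bound.

An edge between good agents is never disputed. Indeed, a good parent that does not report $v$ has the correct value, so its good child receives the correct value and does not report $v$.

Call $s$ *spoiled* if some good agent $i$ holds a wrong copy of some $u_v^s$. Then $i$ reports $v$, whereas the root $v$ does not. Some edge on the tree path from $v$ to $i$ is therefore disputed for $s$.

An edge first disputed for $s_0$ is absent from $\Gamma^s$ for $s\ge s_0+L$. Hence the spoiled indices lie in at most $e_A$ intervals of $L$ integers each. The output in round $t$ uses only indices in $[t-D,t-1]$. So at most $(L+D-1)e_A=(3D+2)e_A$ rounds use a spoiled index.

In every other round $t>D$, the copies used by good agents are correct, and clipping has no effect by Assumption 2. Adjacent good agents are adjacent in every $\Gamma^s$, and $\operatorname{osc}u^s\le\theta$. Lemma 2 with $d=1$ bounds their disagreement by $\theta+\theta\Lambda(1,D)$. ∎

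## IV. NUMERICAL EXAMPLE

Consider a trusted path with an even number $m=D+1$ of agents. Let the signals be ramps of slope $\theta/2$ on the first half and $-\theta/2$ on the second.

ResDAC uses edge weights $1/m$. Summing its steady-state equations over the first $j$ agents gives
$$x_j-x_{j+1}=\tfrac12\theta m\min\{j,m-j\}.$$
Its disagreement thus tends to $\theta m^2/4$ across the middle edge and to $\theta m^3/8$ between the ends. The table evaluates these formulas and the guarantees of Theorem 1, in units of $\theta$.

| $D$ | ResDAC, neighbours | Algorithm 1 ($d=1$), neighbours | ResDAC, all agents | Algorithm 1 ($d=D$), all agents |
|---|---|---|---|---|
| 9 | 25 | 3.08 | 125 | 7.58 |
| 99 | 2500 | 4.28 | 125000 | 70.08 |

The guarantees for Algorithm 1 hold for all signals satisfying Assumption 2. On this path it broadcasts $O(D^2)$ values per round, against one for ResDAC.

## V. CONCLUSION

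We studied disagreement in resilient DAC with a trusted connected dominating set and relatively bounded increments. The optimal ultimate disagreement is $\frac\theta2\ln D+O(\theta)$ between good neighbours on every network, and $\theta D\ln2+O(\theta)$ among all good agents on the worst network. It remains open whether messages of constant size can attain these values, and whether the constant $\ln 2$ is reached on backbones of bounded degree.

## APPENDIX

### A. Proof of Lemma 1

By (3), $1/\ell_k\le\min\{1,d/(2k+1)\}$. Convexity gives $1/(2k+1)\le\int_k^{k+1}\frac{\mathrm dx}{2x}$ for $k\ge1$. Hence
$$\Lambda(d,D)\le\sum_{k<D}\min\Big\{1,\frac d{2k+1}\Big\}\le d+\frac d2\ln\frac Dd.\tag{6}$$
If $d\le D/2$, the increment in (1) equals $d$ whenever $w_a\le D$. Then $\ell_k=\lfloor2k/d\rfloor+1$ for $k\le D/2$, and
$$\Lambda(d,D)\ge\int_0^{D/2}\frac{d}{2x+d}\,\mathrm dx\ge\frac d2\ln\frac Dd .$$
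If $d>D/2$, both $\Lambda(d,D)$ and $\frac d2\ln\frac Dd$ are $O(d)$. For $d=1$, (3) gives $\ell_k=2k+1$, and the stated bounds follow, the case $D=1$ being immediate.

For $d=D$, (1) gives $2D-w_{a+1}=\lfloor(2D-w_a)/2\rfloor$, so $2D-w_a=\lfloor2D/2^a\rfloor$. Thus $\ell_k>l$ exactly when $D-k\le D/2^l$, which holds for $\lfloor D/2^l\rfloor$ values of $k$. Summing
$$\frac1{\ell_k}=1-\sum_{1\le l<\ell_k}\frac1{l(l+1)}$$
over $k$ gives the formula. The bounds follow from $\sum_{l\ge1}\frac{2^{-l}}{l(l+1)}=1-\ln2$ and $\sum_{l\ge1}\frac1{l(l+1)}=1$. ∎

### B. Proof of Lemma 2

Write $\sigma_a=k-\lceil w_a/2\rceil$, $\rho_a=\lfloor w_a/2\rfloor$ and $Q_i(a)=P_i(\sigma_a,\rho_a;u)$. We claim that the lists of $i$ and $j$ interlace:
$$Q_j(a)\le Q_i(a+1)\qquad(0\le a\le\ell_k-2).\tag{7}$$
Let $c\in B(j,\rho_a)$ attain the maximum defining $Q_j(a)$, and put $\tau=\sigma_a-\sigma_{a+1}\ge0$. By (1),
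$$\rho_{a+1}+\tau=w_{a+1}-\lceil w_a/2\rceil=\min\{\rho_a+d,\ D\}.$$
We have $\operatorname{dist}(i,c)\le\rho_a+d$. Also $\operatorname{dist}(i,c)\le D$, either by the diameter hypothesis or because $d=1$ and $\rho_a\le k<D$.

A shortest path from $c$ to $i$ therefore contains a vertex $c'$ with $\operatorname{dist}(c,c')\le\tau$ and $\operatorname{dist}(i,c')\le\rho_{a+1}$. Since $B(c',\sigma_{a+1})\subseteq B(c,\sigma_a)$,
$$Q_i(a+1)\ge\min_{B(c',\sigma_{a+1})}u\ge Q_j(a).$$
This proves (7). Summing it gives
$$\ell_k\big(\Phi_k(j;u)-\Phi_k(i;u)\big)\le Q_j(\ell_k-1)-Q_i(0)\le\theta .$$
Exchanging $i$ and $j$ completes the proof. ∎

### C. Proof of Lemma 3

Suppose the statement fails for some $\eta$. Then, for every $C$, every history has a proper extension in whose last round the tracking error exceeds $C$ or the disagreement exceeds $\delta+\eta$. Extend successively with $C=1,2,\dots$ to obtain one execution. One of the two alternatives occurs infinitely often. The first contradicts tracking, and the second contradicts the choice of $\delta$. ∎

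### D. Proof of Lemma 4

Fix $\eta>0$ and take the history of Lemma 3, ending in round $t_0$. Put $t=t_0+D+1$.

For each $0\le k\le D$, define vectors on the good agents by $u^{0,k}=0$ and
$$\mu_{n,k}=\min_{B(i_n,k)}u^{n,k},\qquad
u_v^{n+1,k}=\begin{cases}u_v^{n,k},&v\in B(i_n,k),\\ \mu_{n,k}+\theta,&\text{otherwise.}\end{cases}$$
If $\operatorname{osc}u^{n,k}\le\theta$, then $u^{n,k}\le\mu_{n,k}+\theta$ everywhere. Hence $u^{n+1,k}\ge u^{n,k}$, and all entries of $u^{n+1,k}$ lie in $[\mu_{n,k},\mu_{n,k}+\theta]$. By induction, all these vectors have oscillation at most $\theta$, and $\mu_{n,k}$ is nondecreasing in $n$.

Let $[a,b]$ be a $k$-block. Each $v\in B(i_b,k)$ lies outside $B(i_n,k)$ for some $a\le n<b$, so
$$u_v^{b,k}\ge u_v^{n+1,k}=\mu_{n,k}+\theta\ge\mu_{a,k}+\theta .$$
Thus $\mu_{b,k}\ge\mu_{a,k}+\theta$. It follows that every entry of $u^{n+1,k}$ is at least $\theta b_k(n)$.

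Let $E_n$ be the extension with $\Delta r(t-k)=u^{n,k}$ for $0\le k\le D$. Information travels one hop per round, so $\Delta r_v(t-k)$ can affect $x_i(t)$ only if $v\in B(i,k)$. Agent $i_n$ therefore has the same output $X_n$ in round $t$ of $E_n$ and of $E_{n+1}$.

Agreement in $E_{n+1}$ gives $X_{n+1}-X_n\le\delta+\eta$. Together with tracking in $E_0$ and $E_{n+1}$, this yields
$$\theta\sum_{k=0}^Db_k(n)-2C\le X_n-X_0\le n(\delta+\eta).$$
Divide by $n$, let $n\to\infty$, and then let $\eta\to0$. ∎

### E. Proof of Proposition 1

We use a covering argument in the manner of [18]. Put $K=\lceil D/2\rceil$ and call the untrusted agents $z_0,z_1$. Through round $t-K$, let all signals be zero and all agents follow the algorithm. Write $c_n=v_0$ for even $n$ and $c_n=v_D$ for odd $n$.

Build an auxiliary system containing, for each $n\in\mathbb Z$, a copy $T_n$ of the path and a copy $Z_n$ of $z_{n\bmod2}$. Join $Z_n$ to $c_n$ in $T_n$ and to $c_{n+1}$ in $T_{n+1}$. Every copy starts with the state and pending incoming messages of its original at the end of round $t-K$. The unattached end of $T_n$ receives no further untrusted messages.

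Run this system for $K$ rounds, with increments $n\theta$ throughout $T_n$ and at $Z_n$. Let $X_n$ be the final output of $c_n$ in $T_n$, and $Y_n$ that of $Z_n$.

For each $n$, continue the real execution as follows.

- Agent $z_{n\bmod2}$ is good. It and the trusted agents within backbone distance $K-1$ of $c_n$ have increments $n\theta$.
- The other trusted agents have increments $(n+1)\theta$. They include all those within backbone distance $K-1$ of $c_{n+1}$, because $2(K-1)<D$.
- The other untrusted agent is Byzantine. It sends $c_n$ what $Z_{n-1}$ sends to $T_n$, and sends $c_{n+1}$ what $Z_{n+1}$ sends to $T_{n+1}$.

By induction on $\tau=1,\dots,K$, the following holds in round $t-K+\tau$. The good untrusted agent acts as $Z_n$, and the trusted agents within backbone distance $K-\tau$ of $c_n$ or $c_{n+1}$ act as their copies in $T_n$ or $T_{n+1}$, respectively. Indeed, each has the same previous state, measurement and incoming messages as its copy.

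So $X_n,Y_n,X_{n+1}$ are the outputs along a path of three good agents. If $\delta$ is the supremum in the statement, then $X_n-X_0\le2n\delta$ for $n\ge0$. If $C$ bounds the tracking error, then $X_n\ge n\theta K-C$. Letting $n\to\infty$ gives $\delta\ge\theta K/2\ge\theta D/4$. ∎

### F. Proof of Proposition 2

Silence all untrusted agents and let $\mathcal P$ be the set of backbone edges. Take the history of Lemma 3, ending in round $t_0$, and put $t=t_0+D+1$. On its extensions,
$$x_i(t)=\beta_i+\sum_{k=0}^D\sum_vh^k_{iv}\,\Delta r_v(t-k),$$
where $h^k_{iv}=0$ if $\operatorname{dist}(i,v)>k$. Adding an arbitrary constant to all increments of one round preserves Assumption 2. The bound $C$ on the tracking error therefore forces $\sum_vh^k_{iv}=1$.

For an edge $\{i,j\}$, choose $\Delta r_v(t-k)=\pm\frac\theta2\operatorname{sign}(h^k_{iv}-h^k_{jv})$, with the overall sign matching that of $\beta_i-\beta_j$. This gives
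$$\delta+\eta\ge\frac\theta2\sum_k\sum_v|h^k_{iv}-h^k_{jv}|.\tag{8}$$

Fix $v$ and $k\le D/2$. A vertex at distance $m$ from $v$ has $m$ neighbours closer to $v$ and $D-m$ farther away. On each edge, bound the difference of the coefficients below by the modulus at the nearer end minus the modulus at the farther end. Then
$$\sum_{\{i,j\}\in\mathcal P}|h^k_{iv}-h^k_{jv}|\ge\sum_i\big(D-2\operatorname{dist}(i,v)\big)|h^k_{iv}|\ge(D-2k)\sum_i|h^k_{iv}| .$$
Summed over $v$, this is at least $(D-2k)2^D$. Averaging (8) over the $D2^{D-1}$ edges gives
$$\delta+\eta\ge\theta\sum_{0\le k\le D/2}\Big(1-\frac{2k}D\Big)\ge\frac{\theta D}4 .$$
Let $\eta\to0$. Both $\delta_1$ and $\delta_{\mathcal E}$, when finite, are admissible values of $\delta$. ∎
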